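# THE EXACT RISK OF UNPENALIZED TENSOR PRODUCT SPLINES WITH KNOTS DRAWN FROM THE DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ma and Du (2012) fit the nonparametric part of a partly linear model by least squares on spline kernel functions centered at a random subset of the design points. The subset is small, and no roughness penalty is used. We ask what happens when it is a fixed fraction $\theta$ of the sample. We assume uncensored responses, a uniform design on $[0,1]^q$, the side conditions of a natural spline, and a linear part that is absent or estimated at a polynomial rate. For every fixed $q\ge2$, the integrated squared error of the tensor product spline of order $m$ converges in probability to the error variance times an explicit function $V_m(\theta)$ that does not depend on $q$. This function lies below the classical $\theta/(1-\theta)$ and stays finite at interpolation, where it equals $2m-1$. With a single covariate, the variance of the cubic fit diverges for every $\theta>0$.

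*Key words and phrases:* Interpolation, Nyström method, random matrix, sieve estimation, smoothing spline ANOVA.

## 1. Introduction

Suppose that we observe $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, from the partly linear model

$$Y_i=X_i^T\boldsymbol\beta+\eta(Z_i)+\epsilon_i. \tag{1.1}$$

Here $X_i$ may be high-dimensional, $Z_i\in[0,1]^q$ with $q$ fixed, and the smooth function $\eta$ absorbs the intercept. Ma and Du (2012) studied this model under right censoring. To estimate $\eta$, they draw $r$ of the $Z_i$'s at random as knots, place the reproducing kernel of a tensor product spline at each knot, and apply least squares with no penalty on the kernel coefficients. Their reason for omitting the penalty is that $r$ is much smaller than $n$.

This raises the question of what is lost when $r$ is not small. The usual answer comes from linear regression. For $r$ basis functions chosen independently of the data, the expected integrated variance of least squares is at least $\sigma^2r/(n-r+1)$ (Mourtada (2022)), which explodes as $r$ approaches $n$. That answer does not apply here, because every knot is also an observation. The basis and the design are dependent, and the dependence matters as soon as $r$ is of order $n$.

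Existing work on random knots concerns rates of convergence, usually with the penalty retained; see Kim and Gu (2004), Rudi, Camoriano, and Rosasco (2015), and Meng et al. (2020). Exact risk curves are known for random projections drawn independently of the data (Bach (2024)), and they have a pole at $r=n$.

More is known about the endpoint $r=n$, which is kernel interpolation. Rakhlin and Zhai (2019), Buchholz (2022), and Haas et al. (2023) proved inconsistency for isotropic Sobolev kernels in a fixed dimension, and Barzilai and Shamir (2024) gave risk bounds for general kernels. Mallinar et al. (2022) predicted an excess risk of $(\alpha-1)\sigma^2$ when the kernel eigenvalues decay with exponent $\alpha$, by treating the eigenfunctions as Gaussian features. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) justified formulas of this kind when all quadratic forms in the features concentrate. Spline eigenfunctions lack that property, as the form that restricts a function to one half of the cube shows. We know of no earlier exact limit for a multivariate spline in a fixed dimension, either at $r=n$ or at any other positive fraction of knots.

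For uncensored responses and a uniform design, we establish the following. (i) For $q\ge2$, the risk has an explicit limit for every value of $\lim r/n$, and the limit has no pole. (ii) At $r=n$, the Gaussian prediction is exact for tensor product splines, already with two covariates. (iii) For $q=1$, the variance of the cubic fit diverges for every positive fraction of knots.

Section 2 defines the estimator and states the results. Section 3 evaluates the limit, and Section 4 discusses its scope. All proofs are in the Appendix.

## 2. The Sieve and Its Risk

### 2.1. Least squares on random knots

Fix an integer $m\ge1$; the cubic case is $m=2$. Give $W_2^m[0,1]$ the squared norm $\sum_{\nu<m}(\int f^{(\nu)})^2+\int(f^{(m)})^2$. With $k_\nu$ the scaled Bernoulli polynomials, its reproducing kernel is (Gu (2002, Chap. 2))

$$\sum_{\nu=1}^m k_\nu(x)k_\nu(y)+\Big\{1+\sum_{j\ne0}(2\pi j)^{-2m}e^{2\pi \mathrm{i}j(x-y)}\Big\}. \tag{2.1}$$

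Let $\mathcal H$ be the $q$-fold tensor product of this space, with kernel $K$. Let $\mathcal N_J$ be the $m^q$-dimensional space of polynomials of degree below $m$ in each variable. The roughness $J(f)$ is the squared $\mathcal H$-distance from $f$ to $\mathcal N_J$, and $R_J$ is the kernel of $\mathcal H\ominus\mathcal N_J$.

By exchangeability, we take the knots to be $Z_1,\ldots,Z_r$. The sieve is

$$\mathcal S_r=\Big\{\phi+\sum_{j=1}^r c_jR_J(Z_j,\cdot):\ \phi\in\mathcal N_J,\ \ \sum_{j=1}^r c_j\psi(Z_j)=0\text{ for all }\psi\in\mathcal N_J\Big\}. \tag{2.2}$$

This is the sieve of Ma and Du (2012) with the $m^q$ side conditions that every smoothing spline satisfies. Without them, the fit is not identifiable at $r=n$. For $r\ge m^q$, the space $\mathcal S_r$ almost surely has dimension $r$, and it consists of the functions that minimize $J$ given their values at the knots.

Given an estimate $\hat{\boldsymbol\beta}$, let $\hat\eta$ minimize $\sum_i\{Y_i-X_i^T\hat{\boldsymbol\beta}-g(Z_i)\}^2$ over $g\in\mathcal S_r$. Write $\|g\|^2=\int g^2$ and $\|g\|_n^2=n^{-1}\sum_i g(Z_i)^2$. For a space $\mathcal W$ with $\|\cdot\|_n$-orthonormal basis $\{g_j\}$, set

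$$v(\mathcal W)=\frac1n\sum_j\|g_j\|^2. \tag{2.3}$$

Given the design, least squares on $\mathcal W$ has integrated variance $\sigma^2v(\mathcal W)$. This quantity increases with $\mathcal W$.

### 2.2. Asymptotic properties

We use three conditions.

(C1) The $Z_i$'s are iid uniform on $[0,1]^q$, and $r/n\to\theta\in[0,1]$.

(C2) $\eta\in\mathcal H$ is fixed. The $\epsilon_i$'s are iid, independent of the $Z_i$'s, with mean $0$ and finite variance $\sigma^2$.

(C3) For some $\kappa>0$, $r\ge n^\kappa$ and $n^{-1}\sum_i\{X_i^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\}^2=O_P(n^{-\kappa})$.

The second part of (C3) is void when there is no linear part. Otherwise it allows any estimate and any dimension of $X$, and it must be checked for the estimate in use.

#### 2.2.1. Two or more covariates

Let $t\in[0,\pi/(4m)]$ be the unique solution of the first equation below, and define $V_m$ by the second:

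$$\tan t\,\tan(2mt)=\frac{1-\theta}{\theta},\qquad V_m(\theta)=\frac{\sin\{(2m-1)t\}\cos(2mt)}{\sin t}. \tag{2.4}$$

By continuity, $V_m(0)=0$ and $V_m(1)=2m-1$.

**Theorem 1.** *Let $q\ge2$ and $m\ge1$.*

(a) *Under* (C1), *$v(\mathcal S_r)\to V_m(\theta)$ in probability.*

(b) *Under* (C1)–(C3), *$\|\hat\eta-\eta\|^2\to\sigma^2V_m(\theta)$ in probability.*

For linear and cubic tensor product splines, substituting $\cos2t$ in (2.4) gives

$$V_1(\theta)=\theta,\qquad V_2(\theta)=\theta+2\theta^2\Big\{\sqrt{1+(1-\theta)^2}-(1-\theta)\Big\}. \tag{2.5}$$

Under these conditions and with $\sigma>0$, the unpenalized fit is therefore consistent exactly when $r=o(n)$. Beyond that range it deteriorates gradually, and the cubic interpolant has error $3\sigma^2$. For $0<\theta<1$,

$$V_m(\theta)=\frac{\theta}{1-\theta}\cdot\frac{\sin\{(2m-1)t\}\sin(2mt)}{\cos t}<\frac{\theta}{1-\theta}.$$

The limit thus falls below the bound on the expected variance that holds for every basis chosen independently of the data.

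#### 2.2.2. One covariate

**Theorem 2.** *Let $q=1$ and $m=2$, and suppose that* (C1) *holds with $\theta>0$. Then $v(\mathcal S_r)\to\infty$ in probability.*

The cause is a run of six consecutive knots containing three close pairs. Such a run supports a spline that is large between the observations and nearly zero at all of them. Joshi, Vardi, and Srebro (2024) found a related effect of uneven spacings for interpolating ReLU networks.

A second covariate removes this effect. An observation can then be separated from its neighbors by boxes of many shapes. Moreover, a combination of the leading $n$ periodic eigenfunctions satisfies $\int f^4\le Cn(\log n)^{1-q}\|f\|^4$, so it cannot concentrate on a set of volume $O(1/n)$. This inequality takes the place of concentration of quadratic forms in our proof.

## 3. Numerical Illustration

Table 1 evaluates (2.5); it is not a simulation. With a quarter of the sample as knots, the cubic fit is still close to the classical value. The two separate sharply once half of the sample is used.

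Table 1. Limiting error in units of $\sigma^2$, for $q\ge2$.

| $\theta$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 | 1 |
|---|---|---|---|---|---|---|
| $V_1(\theta)$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 | 1 |
| $V_2(\theta)$ | 0.11 | 0.31 | 0.81 | 1.63 | 2.37 | 3 |
| $\theta/(1-\theta)$ | 0.11 | 0.33 | 1.00 | 3.00 | 9.00 | $\infty$ |

## 4. Discussion

We have determined the cost of omitting the roughness penalty over the whole range from a small sieve to interpolation. For cubic splines with a positive fraction of knots, the answer differs qualitatively between one covariate and two.

Several restrictions remain. We do not treat censoring, under which the Kaplan–Meier weights are unequal and depend on the errors. We also do not treat nonuniform designs or additive kernels. Dropping the side conditions in (2.2) adds $m^q$ directions and can only increase the variance. Theorem 2 therefore applies to that larger sieve whenever its fit is unique, but Theorem 1(a) gives only a lower bound for it. Finally, the limits are in probability, and some remainders in the proof decay only logarithmically, so large samples may be needed for (2.4) to be accurate.

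## Appendix

### A.1. Notation

Until Section A.6, $q\ge2$. Put $\alpha=2m$. Constants $c,C$ do not depend on $n$, and $L_n$ denotes a power of $\log n$; all may change from line to line. "Whp" means with probability tending to one.

For $\omega\in\mathbb Z^q$, let $e_\omega(z)=e^{2\pi\mathrm i\omega^Tz}$ and $\langle\omega\rangle=\prod_a\max(1,2\pi|\omega_a|)$. The classical divisor estimate gives $N(s):=\#\{\omega:\langle\omega\rangle\le s\}\sim c_qs(\log s)^{q-1}$. Choose $\rho=\rho_n$ with $N(\rho)\sim n$, so that $\rho\asymp n(\log n)^{1-q}=o(n)$, and set $\mu_\omega=(\langle\omega\rangle/\rho)^\alpha$. Dyadic summation gives, for $\gamma>1$ and $s\ge1$,

$$\sum_\omega\min\{1,(s/\langle\omega\rangle)^\gamma\}\le Cs\{\log(es)\}^{q-1}. \tag{A.1}$$

Since $N(x\rho)/n\to x$, every continuous $f$ on $[0,\infty)$ with $f(\mu)=O(1/\mu)$ satisfies

$$n^{-1}\sum_\omega f(\mu_\omega)\to\int_0^\infty f(x^\alpha)\,dx. \tag{A.2}$$

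The Sobolev embedding on the circle, applied in each variable with Minkowski's inequality, gives

$$\|f\|_{L_k}^2\le C_k\sum_\omega\langle\omega\rangle^{1-2/k}|\hat f(\omega)|^2,\qquad 2\le k<\infty. \tag{A.3}$$

Define the kernels $K_0=\rho^\alpha K$ and, for $0<\tau\le1$,

$$K_\tau(z,z')=\sum_\omega(\mu_\omega+\tau)^{-1}e_\omega(z-z').$$

For $\tau\in[0,1]$, let $\mathbf K_\tau$ be the $n\times n$ matrix with entries $K_\tau(Z_i,Z_l)/n$. Define $F_\tau:\mathbb R^n\to L_2$ by $F_\tau c=n^{-1/2}\sum_ic_iK_\tau(Z_i,\cdot)$. By (2.1), $\mathbf K_0\ge\mathbf K_\tau\ge\mathbf K_1$. For $g=F_\tau c$,

$$\|g\|_n^2=|\mathbf K_\tau c|^2,\qquad \rho^{-\alpha}\|g\|_{\mathcal H}^2\le c^T\mathbf K_\tau c. \tag{A.4}$$

Let $\nu(M;y)$ count the singular values of $M$ that exceed $y$. By the min-max principle, both $\nu(M+M';y+y')$ and $\nu(MM';yy')$ are at most $\nu(M;y)+\nu(M';y')$.

### A.2. Control of the extreme eigenvalues

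The first lemma is a counting version of the norm comparisons in Krieg and Ullrich (2021). Its proof follows Minsker (2017).

**Lemma 1.** *For $C\le x\le\rho$, there is a random subspace of $\mathcal H$, of expected codimension at most $Cne^{-cx}$, on which*

$$\big|\|g\|_n^2-\|g\|^2\big|\le\tfrac12\big\{\|g\|^2+(x/\rho)^\alpha\|g\|_{\mathcal H}^2\big\}. \tag{A.5}$$

*In particular, whp* (A.5) *holds on all of $\mathcal H$ with $x=(\log n)^2$.*

*Proof.* Give $\mathcal H$ the squared norm in braces, and let $k_z$ represent evaluation at $z$. There is an extension operator from $[0,1]$ to the circle of length two that is bounded on both $L_2$ and $W_2^m$. Apply it in each variable and expand in a Fourier series. The Cauchy–Schwarz inequality and (A.1) then give $|k_z|^2\le b:=Cn/x$.

Put $T=E(k_Z\otimes k_Z)$, so that $T\le I$ and $\operatorname{tr}T\le b$. Put $W=n^{-1}\sum_ik_{Z_i}\otimes k_{Z_i}-T$. We use the inequality
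$$E\operatorname{tr}\exp\Big(\sum_i M_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log Ee^{M_i}\Big)$$
for independent Hermitian matrices (Tropp (2012, Lemma 3.4)), on increasing finite-dimensional compressions. For $M_i=\pm(k_{Z_i}\otimes k_{Z_i}-T)/(4b)$, we have $Ee^{M_i}\le I+T/(16b)$. Hence

$$E\operatorname{tr}\big[\cosh\{nW/(4b)\}-I\big]\le\operatorname{tr}\big(e^{nT/(16b)}-I\big)\le be^{n/(16b)}.$$

For $n\ge b$, this gives $E\nu(W;1/2)\le Cbe^{-n/(16b)}$. Take the orthogonal complement of the corresponding eigenvectors. ∎

**Lemma 2.** (a) *For every integer $B\ge1$ and all $x\ge1$,*
$$E\nu(\mathbf K_1^{-1};Cx^{\alpha-1})\le C_Bn\{x^{-B}+(\log n)^{-B}\}.$$
(b) *Whp, $\|\mathbf K_1^{-1}\|\le L_n$.*

*Proof.* (a) Let $\Omega=\{\omega:\langle\omega\rangle\le x\rho\}$ and $N=|\Omega|$. Then $N\ge cxn$ and $N\ge cx\rho\log n$. Let $\Delta=\sum_{\omega\in\Omega}e_\omega$, and let $\mathbf G$ have entries $\Delta(Z_i-Z_l)/N$. Since $\mathbf K_1\ge cx^{1-\alpha}\mathbf G$, it suffices to bound $E\operatorname{tr}(\mathbf G-I)^\ell$ for one even $\ell$. Take $k=2B+2$ and $\ell=B^2k$.

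We expand the trace over closed walks, as in Gröchenig, Pötscher, and Rauhut (2007). The diagonal of $\mathbf G-I$ is zero, so no walk has a loop. A walk with $u$ distinct vertices contributes $N^{-\ell}$ times the number of labelings of its directed edges by $\Omega$ for which inflow equals outflow at every vertex. Such a labeling is determined by the $\ell-u+1$ edges outside a spanning tree. All walks with $u$ vertices therefore contribute at most $Cn(n/N)^{u-1}$. For $u>B$, this is at most $Cnx^{-B}$.

If $u\le B$, some pair of vertices is joined by $k$ edges. Choose a spanning tree containing one of them, and fix the labels of all non-tree edges other than these. Conservation across the cut defined by that tree edge prescribes a signed sum of the $k$ labels. By (A.3), the number of solutions is at most

$$\int|\Delta|^k\le C(x\rho)^{k/2-1}N^{k/2}\le CN^{k-1}(\log n)^{-B}.$$

This improves the previous count by the factor $C(\log n)^{-B}$, which proves (a).

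(b) Choose an integer $s$ with $2^s\asymp n\log n$. For $0\le j\le s$, let $\mathcal Q_{ij}$ be the set of points whose first two coordinates are within $2^{-j}$ and $2^{j-s}$, respectively, of those of $Z_i$ on the circle. For fixed $i$, any other point belongs to these boxes for an interval of values of $j$. The probability that it does so throughout a given interval of $h$ integers is at most $8\cdot2^{-s-h}$.

If all $s+1$ boxes contain another design point, a greedy choice partitions $\{0,\ldots,s\}$ into intervals covered by distinct points. With $\vartheta=8n2^{-s}\asymp1/\log n$, this has probability at most

$$2^{-s-1}\sum_{l\ge1}\binom{s}{l-1}\vartheta^l=2^{-s-1}\vartheta(1+\vartheta)^s=o(1/n).$$

So whp every $Z_i$ has a box $\mathcal Q_{i,j(i)}$ containing no other design point.

Let $\phi_i$ be a rescaled smooth bump in the first two coordinates, equal to one at $Z_i$ and supported in the concentric box of half the side lengths. Bumps with the same $j(i)$ have disjoint supports. The function $g=\sum_iy_i\phi_i$ interpolates $y\in\mathbb R^n$. Its squared norm in the space with kernel $K_1$ is at most

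$$\|g\|^2+\rho^{-\alpha}\sum_{a\in\{0,m\}^q}\|\partial^ag\|^2\le C(s+1)2^{-s}\{1+(2^s/\rho)^\alpha\}|y|^2\le L_n|y|^2/n.$$

The smallest squared norm of an interpolant is $y^T(n\mathbf K_1)^{-1}y$, and (b) follows. ∎

**Lemma 3.** *Let $\tau=\tau_n\in[0,1]$ and $H=F_\tau\mathbf K_\tau^{-2}F_\tau^*$.*

(a) *Whp, $\|H\|\le L_n$.*

(b) *$n^{-1}\int_M^\infty\nu(H;y)\,dy\to0$ in probability, as $n\to\infty$ and then $M\to\infty$.*

(c) *Whp, $\|g\|^2\le L_n\|g\|_n^2$ for all $g\in\mathcal S_n$.*

*Proof.* The nonzero eigenvalues of $H$ are the successive maxima of $\|g\|^2/\|g\|_n^2$ on the range of $F_\tau$. By (A.4) and (A.5), on the subspace of Lemma 1,

$$\|g\|^2\le2\|g\|_n^2+x^\alpha c^T\mathbf K_\tau c.$$

Taking $x=(\log n)^2$ and using Lemma 2(b) proves (a).

Outside $\nu(\mathbf K_1^{-1};Cx^{\alpha-1})$ further directions, $c^T\mathbf K_\tau c\le Cx^{\alpha-1}\|g\|_n^2$. Take $y=Cx^{2\alpha}$. For every $B\geq4\alpha$, Lemmas 1 and 2(a) give
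$$E\nu(H;y)\le C_Bn\{y^{-2}+(\log n)^{-B}\},\qquad C\le y\le L_n.$$
By (a), the integral in (b) stops at $L_n$ whp. Taking $B$ large proves (b).

For (c), note first that, since $\mathcal N_J$ is finite-dimensional,

$$\|g\|_{\mathcal H}^2\le C\{J(g)+\|g\|^2\},\qquad g\in\mathcal H. \tag{A.6}$$

A function $g\in\mathcal S_n$ minimizes $J$ given its values on the design. Comparing it with the interpolant in the range of $F_0$ gives $J(g)\le\rho^\alpha L_n\|g\|_n^2$. Substitute this and (A.6) in (A.5), with $x=(\log n)^2$. ∎

### A.3. A regularized periodic problem

For $0<\tau<1$, set $d_i=1/\tau$ for $i\le r$ and $d_i=\tau$ for $i>r$. With $D=\operatorname{diag}(d_i)$, define

$$B_\tau=(\mathbf K_\tau^2+D^{-1})^{-1},\qquad v_{n,\tau}=n^{-1}\operatorname{tr}(F_\tau B_\tau F_\tau^*).$$

As $\tau\to0$, the matrix $D^{-1}$ frees the coefficients at the knots and suppresses the others. The next proof combines linearization, as in Haagerup and Thorbjørnsen (2005), with the leave-one-out method, as in Bai and Zhou (2008).

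**Lemma 4.** *If $\theta>0$, there is a sequence $\tau_n\to0$ such that $v_{n,\tau_n}\to V_m(\theta)$ in probability.*

*Proof. Step 1: linearization.* In Steps 1 and 2, $\tau$ is fixed and constants may depend on it. Let $\lambda_\omega=(\mu_\omega+\tau)^{-1}$ and
$$b_i=n^{-1/2}\big(\lambda_\omega^{1/2}\,\overline{e_\omega(Z_i)}\big)_\omega\in\ell_2.$$
Then $|b_i|\le C$ and $b_i^*b_l=(\mathbf K_\tau)_{il}$. On $\mathbb C^2\otimes\ell_2$, define

$$\mathcal M=A\otimes I+\sum_iU_iD_iU_i^*,\qquad A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad D_i=\begin{pmatrix}1&0\\0&d_i\end{pmatrix},\quad U_i=I_2\otimes b_i.$$

Multiplying on the left by $(\tau^{-2}I_2-A)\otimes I$ gives an operator with Hermitian part at least $I$. Thus $\mathcal R=\mathcal M^{-1}$ exists and $\|\mathcal R\|\le C$. The same holds for the inverses $\mathcal R_i$ and $\mathcal R_{il}$ obtained by deleting one or two points. All these inverses have nonnegative Hermitian part, because the operators being inverted do.

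Let $\mathcal B$ have columns $b_i$. Block elimination shows that the upper left block of $\mathcal R$ is $\mathcal BB_\tau\mathcal B^*$. Write $\mathcal R(\omega)$ for the $2\times2$ diagonal block at frequency $\omega$. Then $v_{n,\tau}$ is the $(1,1)$ entry of

$$\Gamma=n^{-1}\sum_\omega\lambda_\omega\mathcal R(\omega).$$

Deleting a point changes $\mathcal R$ by an operator of rank at most two, and hence changes $\Gamma$ by $O(1/n)$. With $G=E\Gamma$, the Efron–Stein inequality gives $\Gamma-G\to0$ in probability.

*Step 2: the limiting equation.* Since $\lambda_\omega\le C$ and $\lambda_\omega\langle\omega\rangle^{1/2}\le C\rho^{1/2}$, (A.3) gives, for fixed $x\in\ell_2$,

$$E|b_i^*x|^2\le C|x|^2/n,\qquad E|b_i^*x|^4\le C\rho|x|^4/n^2. \tag{A.7}$$

Put $G_i=U_i^*\mathcal R_iU_i$. The Woodbury formula reads

$$\mathcal R=\mathcal R_i-\mathcal R_iU_i(D_i^{-1}+G_i)^{-1}U_i^*\mathcal R_i, \tag{A.8}$$

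and the middle inverse has norm at most $1/\tau$.

Apply (A.8) to the deletion of a second point $l$. It shows that $G_i-U_i^*\mathcal R_{il}U_i$ is bounded by a constant times a sum of products of two terms $|b_l^*x|$, with each $x$ bounded and independent of $Z_l$. By (A.7) and the Efron–Stein inequality, the entries of $G_i$ have conditional variance $O(\rho/n)=o(1)$ given $Z_i$.

Translating all design points on the torus preserves their law, so $E\mathcal R_i$ is diagonal in $\omega$. Therefore $E(G_i\mid Z_i)=G+O(1/n)$, and $E\|G_i-G\|^2\to0$ uniformly in $i$.

By (A.8),

$$I=(A\otimes I)\mathcal R+\sum_iU_i(D_i^{-1}+G_i)^{-1}U_i^*\mathcal R_i.$$

Take the expected diagonal block at $\omega$. In the $i$th summand, the first factor is $O(n^{-1/2})$, and the relevant block of $U_i^*\mathcal R_i$ has mean square $O(1/n)$ by (A.7). Replacing every $G_i$ by $G$ thus costs $o(1)$ in total. Integrating over $Z_i$ then turns the summand into $n^{-1}\lambda_\omega(D_i^{-1}+G)^{-1}E\mathcal R_i(\omega)$. Also, $E\mathcal R_i(\omega)=E\mathcal R(\omega)+O(1/n)$ by (A.7) and (A.8). Uniformly in $\omega$, we obtain

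$$I_2=(A+\lambda_\omega Q)E\mathcal R(\omega)+o(1),\qquad Q=n^{-1}\sum_i(D_i^{-1}+G)^{-1}.$$

Pass to any subsequence along which $G$ converges, and keep the same names for the limits. The Hermitian part of $Q$ is positive definite, so $A+\lambda Q$ has a bounded inverse for $0\le\lambda\le1/\tau$. By (A.2),

$$G=\int_0^\infty\{(x^\alpha+\tau)A+Q\}^{-1}dx,\qquad Q=\mathbb E_d\{\operatorname{diag}(1,1/d)+G\}^{-1}, \tag{A.9}$$

where $d$ equals $1/\tau$ with probability $\theta$ and $\tau$ otherwise.

*Step 3: the solution as $\tau\to0$.* Constants no longer depend on $\tau$. The map $x_\omega\mapsto\bar x_{-\omega}$ fixes each $b_i$, so $G$ is real. Conjugation by $\operatorname{diag}(1,-1)$ turns $\mathcal M$ into $\mathcal M^*$, so the off-diagonal entries of $G$ are opposite. Write

$$G=\begin{pmatrix}v&-g\\g&u\end{pmatrix},\qquad Q=\begin{pmatrix}a&h\\-h&b\end{pmatrix},\qquad u,v\ge0,\quad a,b>0.$$

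Set $y=\sqrt{ab}$, $w=h+\tau+\mathrm iy$, and $I_j=\int_0^\infty x^{j\alpha}|w+x^\alpha|^{-2}dx$ for $j=0,1$. The first equation in (A.9) says

$$v=bI_0,\qquad u=aI_0,\qquad g=(h+\tau)I_0+I_1.$$

Put $\delta_d=(1+v)(u+1/d)+g^2$ and $s=\mathbb E_d\,\delta_d^{-1}$. The second equation says

$$b=(1+v)s,\qquad h=gs,\qquad a(1+v)+gh=1.$$

It follows that $hI_0=gv/(1+v)$, and hence $g/(1+v)=\tau I_0+I_1$. So $g>0$, $h>0$, $a<1$, and

$$b=h/(\tau I_0+I_1). \tag{A.10}$$

Next, $s\delta_d=bu+gh+b/d=1-a+b/d$. The definition of $s$ becomes

$$1=\frac{\theta}{1-a+\tau b}+\frac{1-\theta}{1-a+b/\tau}. \tag{A.11}$$

Finally, $\int_0^\infty w(w+x^\alpha)^{-1}dx=c_\alpha w^{1/\alpha}$ with $c_\alpha>0$. Taking real and imaginary parts of the integral gives

$$c_\alpha w^{1/\alpha}=1-a+\tau g+\mathrm iyI_1. \tag{A.12}$$

Since $\operatorname{Re}w\ge\tau$, we have $I_0\asymp|w|^{1/\alpha-2}$, $I_1\asymp|w|^{1/\alpha-1}$, and $\tau g\le C\tau^{1/\alpha}$. We now bound the solution for small $\tau$.

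By (A.12), $|w|$ is bounded, and then (A.10) shows that $b$ is bounded. By (A.11), $1-a\ge\theta-\tau b$, so (A.12) shows that $|w|$ is bounded away from zero. Because $h\le Cb$ and $y^2\le b$, the same is true of $b$. Now (A.11) gives $a\to1-\theta$.

Every limit point as $\tau\to0$ therefore satisfies

$$c_\alpha w^{1/\alpha}=\theta+\mathrm iyI_1,\qquad b=h/I_1>0,\qquad y^2=(1-\theta)b.$$

Write $\arg w=\alpha t\in[0,\pi/2)$. Then

$$\tan t\,\tan(\alpha t)=\frac{yI_1}{\theta}\cdot\frac yh=\frac{1-\theta}{\theta}.$$

Moreover, $yI_1=c_\alpha|w|^{1/\alpha}\sin t$, and
$$yI_0=-\operatorname{Im}(c_\alpha w^{1/\alpha-1})=c_\alpha|w|^{1/\alpha-1}\sin\{(\alpha-1)t\}.$$
Thus $v=hI_0/I_1=V_m(\theta)$. The case $t=0$ follows from the continuity of $hI_0/I_1$ in $w$.

Hence all limit points of $Ev_{n,\tau}$, as $n\to\infty$, approach $V_m(\theta)$ as $\tau\to0$. Together with Step 1, a diagonal argument provides $\tau_n$. ∎

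### A.4. Removing the regularization

Let $\mathcal V_r=\operatorname{span}\{K(Z_j,\cdot):j\le r\}$.

**Lemma 5.** *For every positive sequence $\tau=\tau_n\to0$, $v(\mathcal V_r)-v_{n,\tau}\to0$ in probability.*

*Proof.* We approximate up to small rank and small norm, a device familiar from Garoni and Serra-Capizzano (2017). Call a sequence $M$ *tight* if $\nu(M;y)/n\to0$ in probability as $n\to\infty$ and then $y\to\infty$. Call it *negligible* if $\nu(M;y)=o_P(n)$ for each $y>0$. Both classes are closed under sums. Products of tight sequences are tight, and such a product is negligible if one factor is.

Consider any continuous nonnegative definite kernel with Mercer expansion $\sum_k\gamma_k\varphi_k\otimes\varphi_k$, and define $\mathbf K$ and $F$ from it as before. Let $\Phi$ have entries $n^{-1/2}\gamma_k^{1/2}\varphi_k(Z_i)$. Then $\mathbf K=\Phi\Phi^*$, and $F=\operatorname{diag}(\gamma_k^{1/2})\Phi^*$ in the basis $\{\varphi_k\}$. Delete the columns with $\gamma_k>y$, and bound the rest in Hilbert–Schmidt norm. This gives

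$$E\nu(\mathbf K;y)+E\nu(F;y)\le3\sum_k\min(1,\gamma_k/y). \tag{A.13}$$

By (A.1), $\mathbf K_\tau$ and $F_\tau$ are tight.

By (2.1), $K_0-K_\tau$ is a sum of $2^q$ nonnegative definite kernels. One has eigenvalues $\mu_\omega^{-1}-(\mu_\omega+\tau)^{-1}\le\tau\mu_\omega^{-2}$, and (A.1) shows that its sum in (A.13) is $o(n)$. Each of the others has finite rank in at least one variable. For these, (A.1) in a lower dimension bounds the sum by $O\{\rho(\log\rho)^{q-2}\}=o(n)$. So $\mathbf K_0-\mathbf K_\tau$ and $F_0-F_\tau$ are negligible.

Let $P$ be the projection on the first $r$ coordinates, and let $P'=I-P$. Let $B_0$ be the Moore–Penrose inverse of $P\mathbf K_0^2P$. Then $v(\mathcal V_r)=n^{-1}\operatorname{tr}(F_0B_0F_0^*)$. Since $B_0\le\mathbf K_0^{-2}$ and $B_\tau\le\mathbf K_\tau^{-2}$, both are tight by Lemma 2(a). Using $P\mathbf K_0^2B_0=P$ and $D^{-1}=\tau P+\tau^{-1}P'$, we find

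$$B_0-B_\tau=B_\tau(\mathbf K_\tau^2-\mathbf K_0^2+\tau I)B_0+B_\tau P'(\mathbf K_0^2B_0-I),$$
$$B_\tau P'=\tau(I-B_\tau\mathbf K_\tau^2)P'.$$

Hence $B_0-B_\tau$ is negligible, and so is $W=F_0B_0F_0^*-F_\tau B_\tau F_\tau^*$.

The trace norm of $W$ is $\int_0^\infty\nu(W;y)\,dy$. The range $y\le\delta$ contributes at most $2n\delta$, since $W$ has rank at most $2n$. The range $\delta\le y\le M$ contributes $o_P(n)$. Each of the two operators in $W$ is dominated by the corresponding $H$ of Lemma 3, so Lemma 3(b) controls the range $y>M$. The trace norm is therefore $o_P(n)$. ∎

### A.5. Proof of Theorem 1

(a) Let $\theta>0$. Lemmas 4 and 5 give $v(\mathcal V_r)\to V_m(\theta)$ in probability. The functions $\sum_jc_jK(Z_j,\cdot)$ whose coefficients satisfy the side conditions form a subspace of codimension $m^q$ in both $\mathcal V_r$ and $\mathcal S_r$. Extend an orthonormal basis of this subspace in (2.3), and use Lemma 3(a) and (c). Whp, $|v(\mathcal S_r)-v(\mathcal V_r)|\le L_n/n$.

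The case $\theta=0$ follows because the spaces $\mathcal S_r$ are nested and $V_m(\theta)\to0$ as $\theta\to0$.

(b) Let $\Pi$ map a data vector to its least squares fit in $\mathcal S_r$. By Lemma 3(c), whp $\|\Pi y\|^2\le L_n|y|^2/n$ for all $y$. By (C3), the error in $\hat{\boldsymbol\beta}$ thus changes $\hat\eta$ by $o_P(1)$ in $L_2$.

Let $\eta_r\in\mathcal S_r$ interpolate $\eta$ at the knots, and put $f=\eta-\eta_r$. Then $f$ vanishes at the knots and $J(f)\le J(\eta)$. Apply Lemma 1 and (A.6), first to the knots alone and then to the whole sample. Whp, $\|f\|^2+\|f\|_n^2\le L_nr^{-\alpha}$. The bias $\Pi f-f$ therefore tends to zero in $L_2$, because $r\ge n^\kappa$.

It remains to consider $\|\Pi\boldsymbol\epsilon\|^2=\boldsymbol\epsilon^TM\boldsymbol\epsilon$. Here $M\ge0$ depends only on the design, $\operatorname{tr}M=v(\mathcal S_r)$, and whp $\|M\|\le L_n/n$. The off-diagonal part has conditional mean zero and variance at most $2\sigma^4\|M\|\operatorname{tr}M=o_P(1)$. Since $\max_iM_{ii}\to0$ in probability, truncating $\epsilon_i^2$ at a large fixed level shows that $\sum_iM_{ii}(\epsilon_i^2-\sigma^2)=o_P(1)$. Part (a) completes the proof. ∎

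### A.6. Proof of Theorem 2

Here $\mathcal S_r$ is the space of natural cubic splines. Represent the spacings of the design as iid standard exponential variables divided by their sum $S$, so that $S/n\to1$. Rescale the axis by $S$. The ranks of the knots form a uniformly random subset, independent of the spacings. It can be coupled to contain, whp, the set obtained by marking each rank independently with probability $\theta/2$.

Split the ordered design into disjoint blocks of six consecutive points. Consider a block $t_1<\cdots<t_6$ with spacings $\xi_1,\ldots,\xi_5$. Call it good if all six points are marked, $\xi_2,\xi_4\in[1,2]$, and $\xi_1,\xi_3,\xi_5\le1$.

The cubic splines with these knots that vanish outside $[t_1,t_6]$ form a two-dimensional space. In a good block, choose a nonzero one with $f(t_3)=0$. It cannot vanish on both $[t_2,t_3]$ and $[t_4,t_5]$, since $f''$ would then vanish at every knot. Normalize it so that the integral of $f^2$ over these two intervals is one.

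On each of these intervals $f$ is a cubic polynomial, so $f'$ and $f''$ are bounded there by an absolute constant. The function $f''$ is continuous, piecewise linear, and zero at $t_1$ and $t_6$, so it is bounded everywhere. Taylor's formula gives

$$|f(t_2)|\le C\xi_1^2,\qquad |f(t_4)|\le C\xi_3,\qquad |f(t_5)|\le C\xi_5^2,$$

and $f$ vanishes at every other design point. Functions from different blocks have disjoint supports. By (2.3), whp

$$v(\mathcal S_r)\ge\frac cS\sum_{\text{blocks}}\frac{I_{[\text{block is good}]}}{\xi_1^4+\xi_3^2+\xi_5^4}.$$

The $\lfloor n/6\rfloor$ summands are iid. Restricting to $\xi_1,\xi_5\le\sqrt{\xi_3}$ shows that their mean is at least $c\theta^6\int_0^1\xi^{-1}d\xi=\infty$. The law of large numbers gives the result. ∎

## References

Bach, F. (2024). High-dimensional analysis of double descent for linear regression with random projections. *SIAM J. Math. Data Sci.* **6**, 26-50.

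Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**, 425-442.

Barzilai, D. and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. *International Conference on Machine Learning.*

Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *Conference on Learning Theory.*

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* **52**, 2879-2912.

Garoni, C. and Serra-Capizzano, S. (2017). *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. I. Springer, Cham.

Gröchenig, K., Pötscher, B. M. and Rauhut, H. (2007). Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. arXiv:math/0701781.

Gu, C. (2002). *Smoothing Spline ANOVA Models.* Springer, New York.

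Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* **162**, 711-775.

Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *Adv. Neural Inf. Process. Syst.* **36**.

Joshi, N., Vardi, G. and Srebro, N. (2024). Noisy interpolation learning with shallow univariate ReLU networks. *International Conference on Learning Representations.*

Kim, Y.-J. and Gu, C. (2004). Smoothing spline Gaussian regression: more scalable computation via efficient approximation. *J. Roy. Statist. Soc. Ser. B* **66**, 337-356.

Krieg, D. and Ullrich, M. (2021). Function values are enough for $L_2$-approximation. *Found. Comput. Math.* **21**, 1141-1151.

Ma, S. and Du, P. (2012). Variable selection in partly linear regression model with diverging dimensions for right censored data. *Statist. Sinica* **22**, 1003-1020.

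Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. (2022). Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. *Adv. Neural Inf. Process. Syst.* **35**.

Meng, C., Zhang, X., Zhang, J., Zhong, W. and Ma, P. (2020). More efficient approximation of smoothing splines via space-filling basis selection. *Biometrika* **107**, 723-735.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* **127**, 111-119.

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50**, 2157-2178.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *Conference on Learning Theory.*

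Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. *Adv. Neural Inf. Process. Syst.* **28**.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.
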